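# Critical Burst Lengths for Intermittent Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermittent diffusion (ID) method alternates bursts of Langevin diffusion with complete gradient descents. We ask how long the bursts must be for it to find a global minimizer in polynomially many segments. The objective is defined on a torus of side $L$ and fixed dimension $n$. Its values, gradient and basins are bounded, and its global basin contains a ball of fixed radius. The noise strength is fixed, and all bursts have one length $T$ between a large constant and $L^2$. Uninterrupted diffusion solves every such problem in polynomial time. We prove that ID needs $\exp(\Theta(L/T))$ segments in the worst case, up to polynomial factors, so the critical burst length is $L/\log L$. For $n=1$, i.i.d. wells with a nondegenerate mirror-symmetric law, and $T\to\infty$, the critical length is $\sqrt L/\log L$, and we identify the limit law of the logarithm of the search time below it. For $n\ge2$ and landscapes built locally from i.i.d. variables, bursts of length $(\log L)^A$ suffice with high probability, for a constant $A$.

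## 1 Introduction

Many problems in design, imaging and molecular modelling require the global minimizer of a function $g$ with a very large number of local minimizers. A standard approach is to perturb the gradient flow by noise,

$$dx=-\nabla g(x)\,dt+\sigma(t)\,dW(t). \tag{1.1}$$

In the classical theory, $\sigma(t)$ decreases slowly to zero [10]. Chow, Yang and Zhou [7] proposed switching it on and off instead. In their *intermittent diffusion* (ID) method, a burst of noise is followed by a descent to a local minimizer, where the next burst starts. Their convergence proof lets every burst run until it is close to the Gibbs distribution, and the choice of burst lengths is left open [7, Remark 3.3].

Consider a landscape of diameter $L$ made of wells of bounded size and depth. Reaching the Gibbs distribution takes time of order $L^2$, so one would like much shorter bursts. If the diffusion is left running and the descents are performed on a copy of the state, the search is polynomial even with bursts of length one. In ID the descents move the state itself. They move it by only $O(1)$, whereas a burst of length $T$ moves it by about $\sqrt T$. Nevertheless, a lopsided well gives the small displacement a preferred direction. In the Fokker–Planck equation, the hyperbolic phases then act like an extra drift of size $1/T$, which can create barriers that $g$ does not have. We therefore ask:

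*How long must the bursts be for ID to find the global minimizer in polynomial time?*

We fix the noise strength and the dimension $n$, and work on a torus under conditions (H1)–(H3) below. There are three answers.

1. **Worst case.** For $T_0\le T\le L^2$, the worst-case number of segments is $\exp(\Theta(L/T))$ up to polynomial factors. The critical length is $L/\log L$ in every dimension (Theorem 3.2).
2. **Random landscapes, $n=1$.** For i.i.d. wells with a nondegenerate mirror-symmetric law, and $T\to\infty$, the logarithm of the number of segments is $(\sqrt L/T)\,\Xi_L+O(\log L)$. Here $\Xi_L$ converges in law to an explicit multiple of the depth of the deepest valley of a Brownian path. The critical length is $\sqrt L/\log L$ (Theorem 3.3).
3. **Random landscapes, $n\ge2$.** If $g$ is a local function of i.i.d. variables, polylogarithmic bursts suffice, with no symmetry assumption. With high probability, ID visits every basin with nearly its Gibbs frequency and needs $O(L^n\log L)$ segments (Theorem 3.6).

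Later work on combining diffusion with descent includes the algorithms of [8] and the complexity estimates of Kontoyiannis and Meyn [14]. The latter are low-temperature estimates for schemes whose descent is not fed back into the exploration. We know of no earlier estimate of the burst length needed on a growing landscape.

The drift described above is the ratchet effect [15]. In physics it has been argued that disordered ratchets [13] and active particles in a bounded one-dimensional random potential [2] behave like walks in a random force field, of the kind studied by Sinai [17]. This is the closest precedent for the second result. The rigorous theory of Bolthausen and Goldsheid [3] treats a fixed law of i.i.d. transition probabilities with bounded jumps. Our transition probabilities are dependent and have unbounded range, and the threshold requires estimates uniform in $T$.

For $n\ge3$, small statistically isotropic perturbations of simple random walk or Brownian motion are treated in [5, 9, 18]. Those results hold in infinite volume at a fixed perturbation strength. Our third result is in finite volume and needs a strength that decays like a power of $1/\log L$. However, it includes $n=2$, needs no isotropy, and perturbs a reversible medium whose disorder need not be small. Combining Green function sensitivity estimates with concentration is an idea from stochastic homogenization [11, 12]. Our use of finite propagation speed follows [6].

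Section 2 describes the algorithm and the landscapes. Section 3 contains the theorems and their proofs. Section 4 gives explicit examples, including the one that attains the worst-case bound.

## 2 The Algorithm and Its Search Time

Let $\mathbb T=(\mathbb R/L\mathbb Z)^n$, where $L\ge3$ is an integer, and write $|x-y|$ for the distance on $\mathbb T$. Fix $K\ge 2n$. We assume:

**(H1)** $\nabla g$ is Lipschitz, $|g|\le K$ and $|\nabla g|\le K$.

**(H2)** The solution of $\dot y=-\nabla g(y)$, $y(0)=x$, stays within distance $K$ of $x$ and converges to a point $Qx$.

**(H3)** $Q$ maps some open ball of radius $1/K$ into the set of global minimizers.

By rescaling $g$ and time, we take the noise strength to be $\sqrt2$. The algorithm with burst length $T$ is:

1. Choose $X_0\in\mathbb T$.
2. Solve $dy=-\nabla g(y)dt+\sqrt2\,dW$ on $[0,T]$ with $y(0)=X_k$.
3. Set $X_{k+1}=Qy(T)$. This completes one *segment*.
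4. Repeat Steps 2 and 3, and record the best point found.

The *search time* $N(g,T)$ is the least $N$ such that, for every $X_0$, one of $X_1,\dots,X_N$ is a global minimizer with probability at least $1/2$.

**Remark 2.1.**

1. After $kN(g,T)$ segments, the failure probability is at most $2^{-k}$.
2. As in the convergence proof of [7], descents are run to their limit. We do not count their duration.
3. If each burst starts where the previous burst ended, (3.1) below shows that $O(L^{n+2})$ segments suffice for all $1\le T\le L^2$. Any superpolynomial cost is therefore caused by restarting from minimizers.

We will study two classes of landscapes in more detail.

**Example 1.** *A chain of wells.* A *well* is a function $w\in C^{1,1}[0,1]$ with $|w'|\le K$ and $w=w'=0$ at both ends, such that $w'<0$ on $(0,m)$ and $w'>0$ on $(m,1)$ for some $m$. For $n=1$, put $g(k+x)=w_k(x)$ for $0\le k<L$ and $0\le x\le1$. Then (H1)–(H3) hold. The *bias* of a well is

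$$b(w)=\int_0^1 e^{-w(y)}\int_y^{m}e^{w(x)}\,dx\,dy. \tag{2.1}$$

It changes sign under the mirror map $w\mapsto w(1-\cdot)$.

**Example 2.** *A local random landscape.* Let $\omega_z$, $z\in(\mathbb Z/L\mathbb Z)^n$, be i.i.d. variables in a standard Borel space. For a measurable function $\mathcal G$, put

$$g_\omega(z+x)=\mathcal G\big(x,(\omega_{z+y})_{|y|\le K}\big),\qquad x\in[0,1)^n.$$

We require that every $g_\omega$ satisfy (H1)–(H3).

## 3 An Analysis of the Burst Length

The positive constants $c,C,T_0$, and those implicit in $O(\cdot)$, depend only on $n$ and $K$.

Let $\mu(dx)=e^{-g}dx$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and put $\mathcal E(h)=\int|\nabla h|^2d\mu$ and $Qh=h\circ Q$. A burst has generator $\mathcal A=\Delta-\nabla g\cdot\nabla$. Its semigroup $P_t$ has a symmetric kernel $p_t$ with respect to $\mu$.

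Since $e^{-g}$ lies between two constants, the spectral gap of $\mathcal A$ is at least $cL^{-2}$. The Nash–Aronson estimates also apply; see [1] and [16, Section 5.4], and sum over periods. They give $\alpha\in(0,1)$ such that, for $0<t\le2L^2$,

$$ct^{-n/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-n/2}e^{-c|x-y|^2/t}, \tag{3.1}$$

and, for $|x-x'|=O(\sqrt t)$,

$$|p_t(x,y)-p_t(x',y)|\le C\Big(\frac{|x-x'|}{\sqrt t}\Big)^{\alpha}t^{-n/2}e^{-c|x-y|^2/t}. \tag{3.2}$$

Because the drift is bounded, the interior parabolic gradient estimate and (3.1) give $|\nabla_xp_1(x,y)|\le Ce^{-c|x-y|^2}$.

**Lemma 3.1.** *Let $B_z$ be balls of radius $O(1)$ about the lattice points $z$. Then*

$$\sum_z\sup_{B_z}|\nabla P_1h|^2\le C\mathcal E(h),\qquad \|(Q-I)P_1h\|^2\le C\mathcal E(h).$$

*Proof.* For $y'$ in the unit cube at $z$, write

$$\nabla P_1h(x)=\int\nabla_xp_1(x,y)\,(h(y)-h(y'))\,\mu(dy).$$

By Cauchy–Schwarz, $\sup_{B_z}|\nabla P_1h|^2\le C\int e^{-c|y-y'|^2}|h(y)-h(y')|^2dy$. Integrate over $y'$, sum over $z$, and use $\|h(\cdot+\xi)-h\|^2\le C|\xi|^2\mathcal E(h)$. The second inequality follows from the first and (H2). □

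### 3.1 The worst case

**Theorem 3.2.** *If $g$ satisfies (H1)–(H3) and $1\le T\le L^2$, then*

$$N(g,T)\le L^Ce^{CL/T}.$$

*For every $L$ there is such a $g$ with $N(g,T)\ge L^{-C}e^{cL/T}$ for all $T_0\le T\le L^2$.*

*Proof.* The lower bound is proved in Problem 1 of Section 4. We prove the upper bound here.

Suppose first that $T$ is bounded by a constant. With probability at least $c$, a burst ends in any prescribed ball of radius $1/K$ whose center is within distance $3K$. The descent undoes at most $K$ of this progress. Thus $O(L)$ segments succeed with probability at least $e^{-CL}$, which is enough.

Now let $T$ be large. The positions at the midpoints of the bursts form a Markov chain with operator $U=P_{T/2}QP_{T/2}$. Lemma 3.1 and the bound $\mathcal E(P_tf)\le\|f\|^2/t$ give

$$\|(U-P_T)P_{jT}\|\le C((j+1)T)^{-1/2}.$$

We have $U^k-P_{kT}=\sum_{j<k}U^{k-1-j}(U-P_T)P_{jT}$. Induction on $k$ therefore yields $\|U^k\|\le2$ and

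$$\|U^k-P_{kT}\|\le C\sqrt{k/T}\qquad(k\le cT). \tag{3.3}$$

Call a probability measure *$(z,r)$-spread* if it is the normalized restriction of $\mu$ to a subset of $B(z,r)$ having at least half the measure of that ball. Let $r_*=\min(\varepsilon T,L)$, where $\varepsilon$ is a small constant. Suppose that

$$r,r'\in[\sqrt T,r_*],\qquad r/2\le r'\le2r,\qquad |z-z'|\le r,\qquad k=\lceil r^2/T\rceil.$$

If $\rho$ is the density of a $(z,r)$-spread measure, then $\|\rho\|\le Cr^{-n/2}$, and $P_{kT}\rho\ge c_1r^{-n}$ on $B(z',r')$. By (3.3),

$$\|(U^*)^k\rho-P_{kT}\rho\|\le C\varepsilon r^{-n/2}.$$

For small $\varepsilon$, Chebyshev's inequality shows that $(U^*)^k\rho\ge c_1r^{-n}/2$ on at least half of $B(z',r')$. Hence the law after $k$ steps dominates $c$ times a $(z',r')$-spread measure. We call this one *move*.

After the first half burst, the law dominates $c$ times an $(X_0,\sqrt T)$-spread measure. Use moves to enlarge the radius to $r_*$, carry the center to the ball in (H3), and shrink the radius to $\sqrt T$. This takes $O(\log L+L/T)$ moves of at most $2L^2$ segments each. A final half burst ends in the target ball with probability at least $cT^{-n/2}$.

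Thus $L^C$ segments succeed with probability at least $L^{-C}e^{-CL/T}$ from every start. Repeating the attempt proves the bound. □

### 3.2 Random landscapes in one dimension

For a finite sequence or a continuous function $V$ on a compact interval, define the depth of its deepest valley by

$$\operatorname{dep}(V)=\max_i\Big[\min\Big(\max_{j\le i}V_j,\ \max_{j\ge i}V_j\Big)-V_i\Big].$$

This functional is 2-Lipschitz in the supremum norm and is unchanged by adding a constant.

**Theorem 3.3.** *In Example 1, let the wells be i.i.d. with a fixed mirror-invariant law. Assume that $\min w$ has no atoms and that $\kappa^2=\mathbb E\,b(w)^2>0$. Let $T=T_L\le L^2$ tend to infinity. Then*

$$\log N(g,T)=\frac{\sqrt L}{T}\,\Xi_L+O(\log L),$$

*where $\Xi_L$ converges in law to $\kappa\operatorname{dep}(W)$ and $W$ is a standard Brownian motion on $[0,1]$. In particular, $\log N/\log L$ is bounded in probability if and only if $\liminf_L T\log L/\sqrt L>0$.*

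We need two deterministic lemmas. Put $\ell=\sqrt T$. On an interval $J$ with integer endpoints, consider ID with reflection at the ends of $J$. Its position at the end of a burst has an invariant measure $q^J\mu$, unique up to a factor.

**Lemma 3.4.** *Let $T\ge T_0$. To each integer interval $I$ one can assign a number $R(I)$, depending only on $T$ and the ordered list of wells in $I$, such that for all integers $i<j$ in $J$,*

$$\log\frac{q^J(j)}{q^J(i)}=\frac1T\sum_{i\le k<j}b(w_k)+R([i,j])+O(T^{-1/2}). \tag{3.4}$$

*The number $R(I)$ changes sign when the landscape on $I$ is mirrored. For adjacent intervals $I,I'$,*

$$|R(I)|\le C\big(|I|T^{-3/2}+T^{-1}\big),\qquad |R(I\cup I')-R(I)-R(I')|\le C\frac{\log T}{T}. \tag{3.5}$$

*Moreover, $|\log q^J(x)-\log q^J(y)|\le C(1+|x-y|/\ell)$.*

*Proof.* **(i) An equation for the density.** Let $\mathcal Bh=-e^{-g}(e^gh')'$ on $L^2(J,e^gdx)$, with Dirichlet conditions. During a burst, the distribution function $\Phi$ of a measure solves $\Phi_t=e^{-g}(e^g\Phi')'$ with constant boundary values. A descent subtracts from the distribution function of $q\mu$ the function

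$$F_q(x)=\int_k^xq\,d\mu-\mathbf 1_{\{x\ge k+m_k\}}\int_k^{k+1}q\,d\mu,\qquad k\le x<k+1.$$

Let $\psi(z)=z/(e^z-1)$. We claim that a positive $q\in H^1(J)$ is invariant if

$$e^{-g}q'=T^{-1}\psi(T\mathcal B)F_q. \tag{3.6}$$

To see this, subtract from the distribution function of $q\mu$ the solution of $(e^gh')'=0$ with the same boundary values, and call the result $\Phi_0$. Then $\mathcal B\Phi_0=-e^{-g}q'$, so (3.6) gives $\Phi_0=-(e^{T\mathcal B}-1)^{-1}F_q$. It follows that $e^{-T\mathcal B}(\Phi_0-F_q)=\Phi_0$, which is invariance.

For $\varphi=(\log q)'$, equation (3.6) reads $\varphi=\Gamma\varphi$, where

$$\Gamma\varphi=T^{-1}e^gq^{-1}\psi(T\mathcal B)F_q,\qquad q=\exp\textstyle\int\varphi.$$

The constant of integration does not affect $\Gamma$.

**(ii) Contraction.** The function $\psi(\xi^2)$ is even, analytic and rapidly decreasing in the strip $|\operatorname{Im}\xi|\le1$. Hence

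$$\psi(T\mathcal B)=\int_0^\infty\hat\psi(s)\cos(s\ell\sqrt{\mathcal B})\,ds,\qquad|\hat\psi(s)|\le Ce^{-s},\qquad\int_0^\infty\hat\psi=1. \tag{3.7}$$

Define the window norms $[h]_x=\big(\ell^{-1}\int_{J\cap[x-\ell,x+\ell]}h^2\big)^{1/2}$. The operators $\cos(t\sqrt{\mathcal B})$ are contractions and propagate at unit speed, so

$$[\cos(s\ell\sqrt{\mathcal B})h]_x\le C(1+s)^{1/2}\sup_{|y-x|\le(1+s)\ell}|h(y)|. \tag{3.8}$$

Let $\mathcal X=\{\varphi:\sup_x[\varphi]_x\le C_0/T\}$. To estimate the window at $x$, normalize $q(x)=1$. If $\varphi\in\mathcal X$ and $T$ is large in terms of $C_0$, then

$$|\log q(y)|\le CC_0(1+s)/\ell\le(1+s)/8\qquad\text{for }|y-x|\le(2+s)\ell. \tag{3.9}$$

By (3.7)–(3.9), $[\Gamma\varphi]_x\le C/T$ with $C$ independent of $C_0$. We can therefore choose $C_0$ so that $\Gamma\mathcal X\subset\mathcal X$.

For $\varphi,\tilde\varphi\in\mathcal X$, put $\Lambda_x=\sup_ye^{-|y-x|/(4\ell)}[\varphi-\tilde\varphi]_y$. On the range in (3.9), we have $|q^{\pm1}-\tilde q^{\pm1}|\le C\ell(1+s)e^{3s/8}\Lambda_x$. Consequently,

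$$[\Gamma\varphi-\Gamma\tilde\varphi]_x\le C\Lambda_x/\ell. \tag{3.10}$$

Thus $\Gamma$ has a fixed point $\varphi^J\in\mathcal X$. By uniqueness of the invariant measure, $\varphi^J=(\log q^J)'$, and (3.9) gives the last assertion of the lemma. Put $\varphi_0^J=\Gamma0$ and $\chi^J=\varphi^J-\varphi_0^J$. By (3.10), $[\chi^J]_x\le CT^{-3/2}$.

**(iii) The leading term.** The function $\cos(s\ell\sqrt{\mathcal B})\mathbf 1_{[i,j]}-\mathbf 1_{[i,j]}$ is supported within distance $s\ell$ of $\{i,j\}\cup\partial J$. By finite propagation, its $L^2$ norm is at most $C\sqrt{s\ell}$, so its $L^1$ norm is at most $Cs\ell$. Self-adjointness and (3.7) give

$$T\int_i^j\varphi_0^J=\int_i^jF_1e^g\,dx+O(\ell)=\sum_{i\le k<j}b(w_k)+O(\ell).$$

**(iv) Locality.** Let $I\subset J$, let $\rho(x)=\operatorname{dist}(x,\partial I)$, and take window norms in $I$. The wave terms in (3.7) for $I$ and $J$ agree on the window at $x$ as long as $(1+s)\ell\le\rho(x)$. Hence, for $\varphi\in\mathcal X$,

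$$[\Gamma^J\varphi-\Gamma^I(\varphi|_I)]_x\le CT^{-1}e^{-\rho(x)/(2\ell)}.$$

Taking $\varphi=0$ bounds $\varphi^J_0-\varphi^I_0$. Taking $\varphi=\varphi^J$ and using (3.10), we find that $\Theta=\sup_xe^{\rho(x)/(4\ell)}[\varphi^J-\varphi^I]_x$ satisfies $\Theta\le C/T+C\Theta/\ell$. Therefore

$$[\chi^J-\chi^I]_x\le C\min\big(T^{-3/2},\,T^{-1}e^{-\rho(x)/(4\ell)}\big).$$

Summing over windows gives $\int_I|\chi^J-\chi^I|\le CT^{-1}\log T$. Define $R(I)=\int_I\chi^I$. Then (3.4) and (3.5) follow. Mirroring reflects both $\varphi^I$ and $\varphi_0^I$ and changes their signs, so it changes the sign of $R(I)$. □

**Lemma 3.5.** *In Example 1, suppose that $[0,1]$ is the unique deepest well and $T_0\le T\le L^2$. Let $J=[1,L]$ and $V_k=-\log q^J(k)$ for $1\le k<L$. Then $\log N(g,T)=\operatorname{dep}(V)+O(\log L)$.*

*Proof.* Write $H=\operatorname{dep}(V)$. Let $p$ be the transition matrix of the reflected ID chain on the wells of $J$, and let $\pi$ be its invariant probability. By Lemma 3.4, $\pi_j/\pi_i$ is comparable to $e^{V_i-V_j}$, and $\min\pi\ge e^{-CL}$.

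Extend $g|_J$ evenly and periodically. Then (3.1) gives $p(k,j)\ge c/\ell$ for $|k-j|\le1$. The bi-Lipschitz scale function $\int e^g$ turns a burst into a martingale with bracket at most $CT$. A burst therefore travels a distance $r$ with probability at most $Ce^{-cr^2/T}$. The original and reflected processes agree until they reach $\partial J$.

For the lower bound, choose $j_-\le i\le j_+$ with $V_{j_\pm}\ge V_i+H$, and start at the minimizer of well $i$. Before the search succeeds, some burst must meet well $j_-$ or $j_+$. In the reflected chain, any given burst starts in well $k$ with probability at most $\pi_k/\pi_i$. It therefore meets well $j=j_\pm$ with probability at most

$$C\sum_k\frac{\pi_k}{\pi_i}e^{-c(k-j)^2/T}\le C\ell\,\frac{\pi_j}{\pi_i}\le C\ell e^{-H}.$$

A union bound gives $N\ge ce^H/\ell$.

For the upper bound, let $u$ vanish at the two end wells. Then

$$\pi(u^2)-\pi((pu)^2)=\sum_k\pi_k\operatorname{Var}_{p(k,\cdot)}(u)\ge c\ell^{-2}\sum_k\pi_k(u_{k+1}-u_k)^2.$$

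Each $i$ has a side on which $V\le V_i+H$. Cauchy–Schwarz on that side gives $\pi_iu_i^2\le CLe^H\sum_k\pi_k(u_{k+1}-u_k)^2$. Thus

$$\pi((pu)^2)\le(1-cL^{-4}e^{-H})\,\pi(u^2).$$

From any start, the reflected chain consequently reaches an end well within $CL^5e^H$ segments with probability at least $1/2$. On this event, the original path has come within distance one of $[0,1]$. From the first such time, the rest of the current burst moves it by at most $C\ell$ with probability at least $1/2$. The next burst then ends in $(0,1)$ with probability at least $c/\ell$. Repeating the attempt gives $N\le CL^6e^H$. □

*Proof of Theorem 3.3.* Given the deepest well and its index $k_*$, the other wells are i.i.d. List them in cyclic order starting after $k_*$, and reinsert the deepest well at position $k_*$. The resulting list $(\tilde w_j)$ is again i.i.d. with the original law. By (3.5), the insertion changes the depth by $O(1)$. The two lemmas therefore give

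$$\log N=\operatorname{dep}(\tilde V)+O(\log L),\qquad\tilde V_k=-\frac1T\sum_{j<k}b(\tilde w_j)-R([0,k]),$$

where $R$ is computed from the new list.

Extend the list by independent wells, and cover $[0,L]$ by $M\le2L/\ell$ blocks of length $\lceil\ell\rceil$. Consider the martingale obtained by conditioning $R([0,M\lceil\ell\rceil])$ on the first $j$ blocks. Mirror invariance gives $\mathbb ER(I)=0$ for every $I$. By (3.5), the $j$th term of the martingale is thus $R([0,j\lceil\ell\rceil])+O(T^{-1}\log T)$, and its increments are $O(T^{-1}\log T)$. Doob's inequality and (3.5) give

$$\mathbb E\max_{k\le L}R([0,k])^2\le CLT^{-5/2}\log^2T=o(L/T^2).$$

Donsker's theorem now shows that $\Xi_L=TL^{-1/2}\operatorname{dep}(\tilde V)$ converges in law to $\kappa\operatorname{dep}(W)$. The last assertion holds because $\operatorname{dep}(W)>0$ almost surely. □

### 3.3 Random landscapes in higher dimensions

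**Theorem 3.6.** *Let $n\ge2$ and let $g$ be a local random landscape as in Example 2. Let $q\mu$ be the invariant measure of ID at the ends of the bursts, normalized to have mass $\mu(\mathbb T)$. There are $A,\beta>0$, depending only on $n$ and $K$, such that if $(\log L)^A\le T\le L^2$, then with probability at least $1-\exp(-T^\beta)$,*

$$\|q-1\|_\infty\le T^{-\beta}\qquad\text{and}\qquad N(g,T)\le CL^n\log L.$$

We will show that $q$ is insensitive to the individual variables $\omega_z$ whenever it is close to $1$. A continuity argument then removes this condition. Taking $A$ large makes $T$ large and $T^{-\alpha/16}\log L$ small, and we assume both from now on.

For $\theta\in[0,1]$, perform each descent only with probability $\theta$. The ends of the bursts then form a chain with operator

$$S=(I+\theta(Q-I))P_T.$$

Its kernel $s(y,x)=(1-\theta)p_T(y,x)+\theta p_T(Qy,x)$ satisfies (3.1) with $t=T$. By Doeblin's theorem, it has a unique invariant measure $\nu=q\mu$ of mass $\mu(\mathbb T)$, which is continuous in $\theta$. For $\theta=0$ we have $\nu=\mu$.

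Put $D(u)=\langle u,(I-P_{2T})u\rangle$. The spectral theorem gives

$$\mathcal E(P_tu)\le Ct^{-1}D(u),\qquad\|\mathcal AP_tu\|^2\le Ct^{-2}D(u)\qquad(0<t\le T). \tag{3.11}$$

**Lemma 3.7.** *If $q\ge1/2$, then*

$$\nu(u^2)-\nu((Su)^2)\ge cD(u). \tag{3.12}$$

*If $\mu(f)=0$ and $\mu(|f|)=O(1)$, then*

$$\langle f,u\rangle^2\le C\big(\|f\|^2+T^{-1}\log L\big)D(u). \tag{3.13}$$

*Proof.* The left side of (3.12) equals

$$\tfrac12\iiint s(x,y)s(x,y')(u(y)-u(y'))^2\,\nu(dx)\mu(dy)\mu(dy').$$

Integrating over $x\in B(y,\sqrt T)$ leaves a kernel at least $cT^{-n/2}e^{-C|y-y'|^2/T}$. This is at least $c\,p_{\varepsilon T}(y,y')$ for a small constant $\varepsilon$. Since $I-P_{\varepsilon T}\ge\frac\varepsilon2(I-P_{2T})$, we obtain (3.12).

Next, Cauchy–Schwarz gives $\langle f,u\rangle^2\le D(u)\sum_{k\ge0}\|P_{kT}f\|^2$. Because $n\ge2$, (3.1) and the spectral gap give $\|P_tf\|^2\le Ct^{-1}e^{-ct/L^2}$ for $t\ge1$. Summation proves (3.13). □

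Let $r=\lfloor T^{1/2-\alpha/4}\rfloor$. For lattice points $x$, define

$$f_x=r^{-n}\mathbf 1_{x+[0,r)^n},\qquad Y_x=(\nu-\mu)(f_x),\qquad Z=\max_x|Y_x|.$$

We have $\sum_xf_x=1$, so $\sum_xY_x=0$. Translation invariance then gives $\mathbb EY_x=0$.

Insert the same partition of unity into

$$q(y)-1=\int s(\cdot,y)\,d\nu-\int p_T(\cdot,y)\,d\mu.$$

On the support of $f_x$, replace both kernels by $p_T(x,y)$. By (3.1) and (3.2),

$$\|q-1\|_\infty\le CZ+C(1+Z)T^{-\alpha^2/4}. \tag{3.14}$$

Put $\delta=T^{-\alpha/8}$. Then $Z\le\delta$ implies $1/2\le q\le2$.

**Lemma 3.8.** *Suppose that $Z(\omega)\le\delta$. For each $z$, let $\omega^z$ be any configuration that agrees with $\omega$ off $z$. Then, for every $x$,*

$$\sum_z|Y_x(\omega^z)-Y_x(\omega)|^2\le\eta^2:=CT^{-\alpha/2}\log L.$$

*Proof.* Let $f=f_x-\nu(f_x)/\nu(\mathbb T)$ and $u=\sum_{k\ge0}S^kf$. The series converges uniformly, and $(I-S)u=f$. By (3.12),

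$$cD(u)\le\nu(u^2)-\nu((u-f)^2)\le2\langle qf,u\rangle.$$

Since $\|f\|^2\le Cr^{-n}\le Cr^{-2}$, applying (3.13) to $qf$ gives

$$D(u)\le CT^{-1+\alpha/2}\log L. \tag{3.15}$$

Fix $z$, and mark the objects belonging to $\omega^z$ with primes. By locality and (H2), there is a ball $B_z$ of radius $O(1)$ that contains the support of $g'-g$, and contains $y,Qy,Q'y$ whenever $Qy\ne Q'y$. Invariance of $\nu'$ and the normalization of the masses give

$$Y_x'-Y_x=\nu'((S'-S)u)-(\mu'-\mu)(f).$$

The last term has $\ell^2$ norm in $z$ at most $C\|f\|\le C/r$.

Let $v_t=P_{T-t}u$. Let $h_t$ be the density, with respect to $\mu'$, of the measure $\nu'(I+\theta(Q'-I))P_t'$. Duhamel's formula gives

$$\nu'((S'-S)u)=\theta\,\nu'((Q'-Q)v_0)+\int_0^T\!\!\int h_t\,(\mathcal A'-\mathcal A)v_t\,d\mu'\,dt. \tag{3.16}$$

Here $\mathcal A'-\mathcal A=-\nabla(g'-g)\cdot\nabla$ is supported in $B_z$. Put $M=\max_z\|q(\omega^z)\|_\infty$, which is finite and at least $1$. We bound the $\ell^2$ norm in $z$ of (3.16) in three parts.

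*(i) The first term and the times $t\le1$.* The measures $\nu'$ and $h_t\mu'$ give mass at most $CM$ to $B_z$. By Lemma 3.1 and (3.11), these terms contribute at most $CM\sqrt{D(u)/T}$.

*(ii) The times $t\ge T-1$.* For $t\ge1$, (3.1) gives $h_t\le CM$. By (3.11), the contribution is at most

$$CM\int_{T-1}^T\mathcal E(v_t)^{1/2}dt\le CM\sqrt{D(u)}.$$

*(iii) The times $1\le t\le T-1$.* By (3.2), $h_t$ oscillates by at most $CMt^{-\alpha/2}$ on $B_z$. For its constant part we use the cancellation

$$\int(\mathcal A'-\mathcal A)v_t\,d\mu'=-\int\mathcal Av_t\,d(\mu'-\mu),$$

which holds because $\mu'(\mathcal A'v_t)=\mu(\mathcal Av_t)=0$. The inner integral in (3.16) is therefore bounded in absolute value by $CM\int_{B_z}(t^{-\alpha/2}|\nabla v_t|+|\mathcal Av_t|)$. By Minkowski's inequality and (3.11), the contribution is at most

$$CM\sqrt{D(u)}\int_1^{T-1}\Big(\frac{t^{-\alpha/2}}{\sqrt{T-t}}+\frac1{T-t}\Big)dt\le CM\,T^{(1-\alpha)/2}\sqrt{D(u)}.$$

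Together with (3.15), these bounds give, for every $x$,

$$\sum_z|Y_x(\omega^z)-Y_x(\omega)|^2\le CM^2T^{-\alpha/2}\log L.$$

Finally, (3.14) applied to each $\omega^z$ gives $M\le C+CMT^{-\alpha/4}\sqrt{\log L}$. Hence $M\le C$. □

*Proof of Theorem 3.6.* We use the following inequality [4, Theorem 6.7]. If a function $G$ of independent variables satisfies $\sum_z(G-\inf_{\omega_z}G)^2\le v$ everywhere, then

$$\mathbb P(G>\mathbb EG+t)\le e^{-t^2/(2v)}.$$

Consider the functions

$$G_0=\min(\delta/2,Z),\qquad G_x^\pm=\min\big(\delta/2,\ \max(\pm Y_x,\ 3Z-\delta)\big).$$

We claim that they satisfy the hypothesis with $v=9\eta^2$. Each is a truncated maximum of functions of the form $\pm Y_y$ or $\pm3Y_y-\delta$. A maximum decreases by no more than the function that attains it, so the claim follows from Lemma 3.8 when $Z(\omega)\le\delta$.

If $Z(\omega)>\delta$, then every $Z(\omega^z)$ exceeds $\delta/2$. Otherwise Lemma 3.8, applied at $\omega^z$, would give $Z(\omega)\le\delta/2+\eta\le\delta$. In this case all the functions equal $\delta/2$ at both $\omega$ and $\omega^z$, and the claim follows.

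Each function therefore exceeds its mean by more than $\delta/50$ with probability at most

$$\epsilon=\exp(-c\delta^2/\eta^2)\le\exp(-T^{\alpha/8}).$$

Suppose that $\mathbb EG_0\le\delta/8$ for some $\theta$. Then $\mathbb P(Z>\delta/4)\le\epsilon$. On the event $Z\le\delta/4$ we have $G_x^\pm=\pm Y_x$. Since $\mathbb EY_x=0$ and $|Y_x|\le CL^n$, it follows that $|\mathbb EG_x^\pm|\le CL^n\epsilon\le\delta/50$. A union bound gives

$$\mathbb P(Z>\delta/25)\le(2L^n+1)\epsilon,$$

and therefore $\mathbb EG_0\le\delta/16$.

Thus $\mathbb EG_0$ never lies in $(\delta/16,\delta/8]$. It is continuous in $\theta$ and vanishes at $\theta=0$, so it is at most $\delta/16$ at $\theta=1$. Hence, for ID itself, $Z\le\delta$ with probability at least $1-\epsilon$. The bound on $q$ follows from (3.14), with a sufficiently small $\beta$.

On this event, let $B$ be the ball in (H3), and let $u$ vanish on $B$. Applying (3.13) to $f=1/\mu(\mathbb T)-\mathbf 1_B/\mu(B)$ shows that the $\mu$-mean $\bar u$ satisfies $\bar u^2\le CD(u)$. The spectral gap gives $\|u-\bar u\|^2\le CL^2D(u)$. Hence $\nu(u^2)\le CL^nD(u)$, and (3.12) yields

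$$\nu((Su)^2)\le(1-cL^{-n})\,\nu(u^2).$$

The end of the first burst has a bounded density. The probability that the first $k$ bursts all end outside $B$ is therefore at most $CL^n(1-cL^{-n})^{(k-1)/2}$. This is below $1/2$ for some $k\le CL^n\log L$. □

**Remark 3.9.** Theorem 3.6 is an upper bound on the critical length. We do not know whether bursts of a large constant length suffice when $n\ge2$. The proof uses periodic boundary conditions, through the identity $\mathbb EY_x=0$.

## 4 Examples

The following landscapes are all built from the profile $v(x)=x^3(1-x)^2$ and its mirror image. For $1\le a\le2$, the well $-av$ has its minimizer at $3/5$ and depth below $0.07$. By (2.1),

$$\big|b(-av)-\tfrac1{10}\big|\le(e^{0.07}-1)\int_0^1\big|y-\tfrac35\big|\,dy<0.02,$$

so $b(-av)>0.08$.

**Problem 1.** *Wells leaning away from the target.* Let $w_0=-2v$. Let $w_k=-v$ for $1\le k\le L/2$, and let the remaining wells be mirror images of $-v$. Call this landscape $g_1$.

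By (3.4), the leading term of $V$ decreases on the first half of the circle and increases on the second, with slopes of magnitude at least $0.08/T$. By (3.5), for $T\ge T_0$,

$$\operatorname{dep}(V)\ge0.04\,L/T-CLT^{-3/2}-C\ge cL/T-C.$$

Lemma 3.5 gives $N(g_1,T)\ge L^{-C}e^{cL/T}$.

In dimension $n$, take $g(x)=\sum_ig_1(x_i)$, which satisfies (H1)–(H3). The first coordinate performs ID on $g_1$, so $N(g,T)\ge N(g_1,T)$. This completes the proof of Theorem 3.2.

**Problem 2.** *Wells leaning at random.* Let the $a_k$ be independent and uniform on $[1,2]$. Let $w_k$ be $-a_kv$ or its mirror image, according to independent fair coins. Theorem 3.3 applies with $\kappa>0.08$. For $T=L^\gamma$ with $0<\gamma<1/2$, the variable $L^{\gamma-1/2}\log N$ converges in law to $\kappa\operatorname{dep}(W)$. For $1/2\le\gamma\le2$, the search is polynomial with probability tending to one.

**Problem 3.** *Random wells in $n\ge2$ dimensions.* On the unit cube at $z$, put

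$$g(z+x)=-a_z\prod_{i=1}^nv_{z,i}(x_i),$$

where $a_z\in[1,2]$, each $v_{z,i}$ is $v$ or its mirror image, and the choices in different cubes are i.i.d. The interior of each cube is one basin, so (H1)–(H3) hold. By Theorem 3.6, bursts of length $(\log L)^A$ give $N=O(L^n\log L)$ with high probability. This holds whether or not the orientations are chosen fairly.
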